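\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ind}[1]{\langle #1\rangle}
\newcommand{\ROC}{\mathrm{ROC}}

\begin{document}

\title{\bf Hazard Concordance Is the Only Proper Notion of Discrimination under Unknown Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survival models are usually compared through an index computed from their predictions and from right censored outcomes. Gandy and Matcham showed that the concordance index is proper, meaning that the true model maximises it, when individuals are ranked by their hazard rates. We prove a converse for arbitrary functionals of the joint law of prediction and outcome that are continuous in total variation. Of two correct models with the same outcome distribution, the first does at least as well under every proper index if and only if the incident/dynamic ROC curve of its hazard rate is at least as high at almost every time. On such models, every proper index is therefore a non-decreasing function of hazard-based concordance indices. It is enough to demand properness under an arbitrarily small amount of covariate-dependent censoring, whereas without censoring the result is false. It follows that no censoring correction within this class makes the Brier score, the cumulative AUC or Antolini's index proper. In continuous time, a proper index that is continuous in the predicted survival curves, or that uses only finitely many continuous summaries of them, gives the true model the same score as the Kaplan--Meier curve.
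\end{abstract}

\section{Introduction}
\label{sec:intro}

A prognostic model is useful to the extent that it separates patients who will do badly from those who will do well. For survival outcomes this can be measured in many ways. They include the C-index \citep{Harrell1984}, its variants \citep{Antolini2005,Uno2011}, time-dependent ROC curves \citep{Heagerty2005} and the Brier score \citep{Graf1999}. A measure used to choose between models should at least be proper: no model should beat the one that generated the data.

Several common measures fail this test. \citet{Blanche2019} showed this for the C-index of $t$-year risks. \citet{Rindt2022} showed it for Antolini's index and, when censoring depends on covariates, for the usual censoring-weighted Brier score. They also proved that the censored log-likelihood is proper. \citet{Gandy2022} studied concordance with a time-varying risk score, and proved that it is proper exactly when the score orders individuals as the hazard rate does. They called the resulting index $C_\alpha$. The related optimality of the hazard rate for incident/dynamic ROC curves was shown by \citet{Sun2020}.

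Other positive results need further knowledge. The scores of \citet{Gerds2006} and \citet{Jonkers2026} use the censoring law given the covariates, and those of \citet{Yanagisawa2023} use weights that depend on the true lifetime law. \citet{Zobolas2022} assume marginally independent censoring, and \citet{Taggart2026} a fixed censoring time. Each of these works examines particular formulae. They leave open whether the role of the hazard rate is special to pairwise concordance, and whether a cleverer index could assess survival curves or $t$-year risks without a censoring model. We settle both questions.

Our setting is as follows. Fix a horizon $\tau<\infty$ and let $\cH$ be the set of non-negative elements of $L^1[0,\tau]$. Values $a(t)$ refer to a fixed, jointly measurable choice of representatives. For $a\in\cH$ let $S_a(t)=\exp(-\int_0^ta)$ and $g_a=aS_a$. A \emph{population} is a random triple $(X,U,Z)$ consisting of a lifetime $X\in(0,\infty]$, a censoring time $U\in[0,\tau]$ and a covariate $Z$ in some standard Borel space. Given $Z$, the times $X$ and $U$ are independent and $X$ has a hazard rate $\alpha(\cdot|Z)\in\cH$ on $[0,\tau]$. The \emph{outcome} is $(T,D)$, where $T=\min(X,U)$ and $D=\I(X\le U)$. A \emph{model} is a measurable map $z\mapsto a(\cdot|z)\in\cH$, and its \emph{law} is the joint law of $(a(\cdot|Z),T,D)$. The true model is $a=\alpha$.

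An \emph{index} is any real function $\Psi$ on the probability measures on $\cH\times[0,\tau]\times\{0,1\}$ that is continuous in the total variation norm $\|\cdot\|$. Thus an index sees predictions and outcomes, and changes little if a small fraction of the records is altered. It need not be an average, or be based on pairs or ranks, or be continuous in the predictions. For every $n$, the expected value of any bounded measurable statistic of $n$ independent records is an index. The statistic may involve any amount of reweighting, imputation or recalibration fitted to those records.

Some measures, such as ratios, are defined only when the outcome law $R$ lies in a set $O$ that is open in total variation. These are covered too. Replace $\Psi$ by $\mathrm{dist}(R,O^c)\arctan\Psi$, extended by zero. This changes no comparison between laws with a common outcome law in $O$.

For $0<\eta\le1$, let $\cM_\eta$ be the class of populations with
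$$
P(U<\tau\mid Z)\le\eta\quad\text{almost surely}.
$$
An index is \emph{$\eta$-proper} if, in every population of $\cM_\eta$, the law of the true model maximises $\Psi$ among the laws of all models. The case $\eta=1$ is properness under conditionally independent censoring, which $C_\alpha$ has. A small $\eta$ asks for much less, since almost everyone is then followed to the end. A law is \emph{correct} if it is the law of the true model in some population of $\cM_\eta$. Two correct laws with the same outcome law arise, for example, when two sets of covariates are recorded on one randomly censored cohort and each is modelled without error. Neither model is miscalibrated, so a difference between their scores reflects discrimination alone.

Our main result (Sections \ref{sec:cont} and \ref{sec:disc}) identifies the order that all $\eta$-proper indices share on correct laws. It is the order given by the concordance of hazard rates, one time point at a time. For an uncensored binary outcome, the equivalence of ROC dominance, sharpness and dominance under all proper scoring rules is known \citep{DeGroot1983,Dimitriadis2024}, and goes back to the comparison of experiments \citep{Blackwell1953}. For an uncensored lifetime, Blackwell's order compares whole predictive distributions and does not reduce to separate time points. The new finding is that any amount of unknown censoring forces this reduction, even for nonlinear indices. Section \ref{sec:demo} deduces that the standard measures cannot be repaired. Section \ref{sec:km} shows that proper indices which are continuous in survival curves, or built on time-constant risk scores, cannot reward discrimination at all.

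\section{Continuous Event Time}
\label{sec:cont}

For a given population let $Y(t)=\I(T\ge t)$ and $y(t)=EY(t)$, and let $f(t)=E[Y(t)\alpha(t|Z)]$ be the density of observed events. The outcome law determines $y$, and $f$ almost everywhere. Let $F_t$ be the distribution of $\alpha(t|Z)$ given $T\ge t$. For $0<f(t)<\infty$ put
\begin{equation}
\label{eq:roc}
\ROC_t(v)=\frac{L_{F_t}(v)}{L_{F_t}(1)},\qquad\text{where } L_F(v)=\int_{1-v}^1F^{-1}(u)\,du,\quad 0\le v\le1 .
\end{equation}
This is the share of the events at time $t$ that occur in the fraction $v$ of the risk set with the highest hazard rates. It is the incident/dynamic ROC curve of \citet{Heagerty2005}, computed in the observed risk set with the hazard rate as marker.

We also extend $C_\alpha$ from pairs to groups. Let $(a_j,T_j,D_j)$, $j=1,\dots,m$, be independent with law $Q$. For $1\le k\le m$ and an interval $I\subset[0,\tau]$ define
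\begin{align*}
\pi_{k,m,I}(Q)=P\big[&D_1=1,\ T_1\in I,\ T_1\le T_j\text{ for all }j,\\
&a_1(T_1)\text{ is among the $k$ largest of }a_1(T_1),\dots,a_m(T_1)\big],
\end{align*}
where tied predictions are ordered at random. The \emph{group concordance} is $C_{k,m,I}=\pi_{k,m,I}/\pi_{m,m,I}$, with $0/0=0$. Its denominator depends only on the outcome law, and $C_{1,2,[0,\tau]}=C_\alpha$.

\begin{theorem}
\label{thm:main}
Let $0<\eta\le1$. Let $Q$ and $Q'$ be the laws of the true models in two populations of $\cM_\eta$ with the same outcome law. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Psi(Q)\ge\Psi(Q')$ for every $\eta$-proper index $\Psi$.
\item $C_{k,m,I}(Q)\ge C_{k,m,I}(Q')$ for all $k$, $m$ and $I$.
\item $\ROC_t\ge\ROC'_t$ on $[0,1]$ for almost every $t$ with $f(t)>0$.
\end{enumerate}
In particular, on correct laws with a given outcome law, every $\eta$-proper index is a non-decreasing function of the group concordances.
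\end{theorem}

Condition (c) involves only the distribution of the hazard rate at each single time. So a proper index cannot register whether the individuals at high risk early on are also those at high risk later. The theorem also bounds the scores of wrong models: under (c), no model for the second population scores more than $\Psi(Q)$.

For a distribution $F$ on $[0,\infty)$ with finite mean,
$$
\int(x-c)_+dF=\max_{0\le v\le1}\{L_F(v)-cv\},\qquad L_F(v)=\inf_{c\ge0}\Big\{cv+\int(x-c)_+dF\Big\}.
$$
Since $L_{F_t}(1)=f(t)/y(t)$ in both populations, (c) is equivalent to requiring, for almost every $t$, that
\begin{equation}
\label{eq:stoploss}
E[Y(t)(\alpha(t|Z)-c)_+]\ \ge\ E[Y'(t)(\alpha'(t|Z')-c)_+]\qquad\text{for all }c\ge0 .
\end{equation}

The proof treats laws as measures that can be added and subtracted. Let $R_{a,u}$ be the outcome law of an individual with hazard rate $a$ and censoring time $u$. It has event density $g_a$ on $[0,u]$ and mass $S_a(u)$ at $(u,0)$. Write
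$$
R_a=R_{a,\tau},\qquad \ind{a,u}=\delta_a\otimes R_{a,u},\qquad \ind{a}=\ind{a,\tau},\qquad [a]=\ind{a}-\ind{0}.
$$
The law of the true model is then the mixture $E\ind{\alpha(\cdot|Z),U}$. With $a^{\le s}=a\I_{[0,s]}$ and $a^{>s}=a\I_{(s,\tau]}$ we have
\begin{equation}
\label{eq:markov}
R_a=R_{a,s}+S_a(s)\,(R_{a^{>s}}-R_{0,s}).
\end{equation}
Any mixture of laws $R_a$ has an event density $g$ with $\int_0^\tau g<1$. It therefore equals $R_b$ for the hazard rate $b(t)=g(t)/(1-\int_0^tg)$ in $\cH$.

Fix an $\eta$-proper index $\Psi$ and extend it to non-zero finite measures by $\Psi(cQ)=\Psi(Q)$ for $c>0$. Let $\cC$ be the set of non-negative multiples of correct laws. Two populations can be combined into one whose covariate also records which of the two an individual came from. Hence $\cC$ is a convex cone, and properness gives the following.
\begin{enumerate}
\item[(P)] Let $\mu$ and $\tilde\mu$ be $c>0$ times the laws of the true model and of any other model in one population of $\cM_\eta$. Then $\Psi(\mu+\rho)\ge\Psi(\tilde\mu+\rho)$ for all $\rho\in\cC$.
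\end{enumerate}
Define a set of signed measures by
$$
K=\big\{\mu-\nu:\ \mu,\nu\in\cC\setminus\{0\},\ \Psi(\mu+\rho)\ge\Psi(\nu+\rho)\text{ for all }\rho\in\cC\big\}.
$$
For finite signed measures write $\sigma\succeq\sigma'$ if $\sigma-\sigma'\in K$, and $\sigma\sim\sigma'$ if also $\sigma'\succeq\sigma$. Whenever $\tilde\mu\in\cC$ in (P), we have $\mu\succeq\tilde\mu$.

\begin{lemma}
\label{lem:cancel}
$K$ is a convex cone containing $0$. If $\mu,\nu\in\cC\setminus\{0\}$ and $\mu\succeq\nu$, then $\Psi(\mu+\rho)\ge\Psi(\nu+\rho)$ for all $\rho\in\cC$.
\end{lemma}

Relations $\succeq$ can thus be added and chained, and terms can be moved from one side to the other. The intermediate measures need not be positive or lightly censored. The next lemma is the central step.

\begin{lemma}
\label{lem:split}
Let $(a,s,w)$ be a random element of $\cH\times[0,\tau]\times[0,\infty)$ with $Ew<\infty$. Then
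\begin{align}
E\,w\ind{a,s}&\sim E\,w\big\{\ind{a^{\le s}}+S_a(s)(\ind{0,s}-\ind{0})\big\},\label{eq:cure}\\
E\,w[a]&\sim E\,w\big\{[a^{\le s}]+S_a(s)[a^{>s}]\big\}.\label{eq:split}
\end{align}
\end{lemma}

Relation (\ref{eq:cure}) trades censoring at time $s$ for a hazard rate that vanishes after $s$. Relation (\ref{eq:split}) says that follow-up can be cut into two episodes, carried by different individuals, without changing a proper index.

Both lemmas are proved in the Appendix. The mechanism behind Lemma \ref{lem:split} is the following. A model may give a common prediction to two groups whose hazard rates differ slightly and whose censoring differs. Its law is again correct, for a population in which both groups really have the common hazard rate. In that population the groups can be separated again. Many small steps of this kind exchange part of the hazard rates of the groups completely, as a counter-current heat exchanger swaps two temperatures. Lemma \ref{lem:cancel} adapts the cancellation law of \citet{Lieb1999}.

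\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Each $\pi_{k,m,I}$ is an index. Conditioning on the covariates and using symmetry, its value for a model $a$ is
$$
\int_I y(t)^m\,E_t\Big[\frac1m\sum_{j\in J_t}\alpha(t|Z_j)\Big]dt .
$$
Under $E_t$ the $Z_j$ are independent with the law of $Z$ given $T\ge t$, and $J_t$ contains the $k$ individuals with the largest $a(t|Z_j)$. The sum is largest for $a=\alpha$. Thus $\pi_{k,m,I}$ is $\eta$-proper, and (b) follows. For pairs this is the argument of \citet{Gandy2022}.

\emph{(b) implies (c).} For the true model, the expectation above is $EL_{\hat F}(k/m)$, where $\hat F$ is the empirical distribution of $m$ draws from $F_t$. Since $I$ is arbitrary, (b) shows that for almost every $t$ with $f(t)>0$ these expectations are ordered for all $k$ and $m$. As $F_t$ has a finite mean,
$$
E\sup_v|L_{\hat F}(v)-L_{F_t}(v)|\le E\int_0^\infty|\hat F(x)-F_t(x)|\,dx\to0\qquad(m\to\infty).
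$$
Letting $k/m\to v$ gives (c).

\emph{(c) implies (a).} There are four steps.

\emph{Step 1: removing the censoring.} Let $\beta=\alpha(\cdot|Z)^{\le U}$. By (\ref{eq:cure}) with $s=U$,
$$
Q\sim E\ind{\beta}+E\big[(1-D)(\ind{0,T}-\ind{0})\big].
$$
Define $\beta'$ in the same way from the second population. The last term depends only on the outcome law. By Lemma \ref{lem:cancel} it therefore suffices to show that
\begin{equation}
\label{eq:goal}
E\ind{\beta}\succeq E\ind{\beta'} .
\end{equation}

Consider the measures $\nu_t=E[S_\beta(t)\delta_{\beta(t)}]$ and $\nu'_t=E[S_{\beta'}(t)\delta_{\beta'(t)}]$ on $[0,\infty)$. We have $Eg_\beta=Eg_{\beta'}=f$ almost everywhere. So, for almost every $t$, both measures have mass $1-\int_0^tf$ and first moment $f(t)<\infty$. For almost every $t$, their integrals of $(x-c)_+$ are also the two sides of (\ref{eq:stoploss}), and hence are ordered for all $c$. By the theorem of \citet{Strassen1965}, measures with these properties have a coupling $(x,x')$ with $E(x|x')=x'$. Call $t$ \emph{good} if $f(t)$ is their finite common first moment and such a coupling exists. Almost every $t$ is good.

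\emph{Step 2: choosing a grid.} Fix $\epsilon>0$. Set $g_a(s)=0$ for $s<0$ and let
$$
\omega(t,s)=E|g_\beta(t)-g_\beta(s)|+E|g_{\beta'}(t)-g_{\beta'}(s)|.
$$
Let $0<h<\tau$, let $\xi$ be uniform on $(0,h)$, and let $\ell(t)$ be the largest point of $\xi+h\mathbb{Z}$ strictly below $t$. The mean over $\xi$ of $\int_0^\tau\omega(t,\ell(t))dt$ is
$$
\frac1h\int_0^h\int_0^\tau\omega(t,t-r)\,dt\,dr .
$$
This tends to $0$ with $h$, by continuity of translation in $L^1$ and dominated convergence. We can therefore fix $h$ and $\xi$ so that all grid points in $(0,\tau)$ are good and
\begin{equation}
\label{eq:grid}
\int_0^\tau\omega(t,\ell(t))\,dt\le\epsilon .
\end{equation}
Denote these points by $s_1<\dots<s_{n-1}$, and put $s_0=0$, $s_n=\tau$ and $I_k=(s_{k-1},s_k]$.

\emph{Step 3: comparing episodes.} Repeated use of (\ref{eq:split}) gives
\begin{equation}
\label{eq:episodes}
E[\beta]\sim\sum_{k=1}^nE\,S_\beta(s_{k-1})[\beta\I_{I_k}] .
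\end{equation}
Weight the law of $\beta$ by $S_\beta(s_{k-1})$, and the law of $\beta'$ by $w_k=S_{\beta'}(s_{k-1})$. The two weighted measures have equal mass, and we choose a coupling $\Pi_k$ of them. For $k=1$ any coupling will do. For $k\ge2$, draw $(\beta(s_{k-1}),\beta'(s_{k-1}))$ from the coupling of Step 1. Then draw $\beta$ and $\beta'$ independently, each from its weighted law conditioned on its own value at $s_{k-1}$. This ensures that
\begin{equation}
\label{eq:mart}
E_{\Pi_k}\{\beta(s_{k-1})\mid\beta'\}=\beta'(s_{k-1}).
\end{equation}

Define $\gamma_k\in\cH$, a function of $\beta'$ that vanishes outside $I_k$, by
$$
R_{\gamma_k}=E_{\Pi_k}\{R_{\beta\I_{I_k}}\mid\beta'\}.
$$
Consider the population with $U=\tau$, covariate $(\beta,\beta')$ distributed in proportion to $\Pi_k$, and hazard rate $\beta\I_{I_k}$. Applying (P) to the model $\gamma_k$ gives $E\,S_\beta(s_{k-1})\ind{\beta\I_{I_k}}\succeq E\,w_k\ind{\gamma_k}$. The two sides have equal mass, so (\ref{eq:episodes}) yields
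\begin{equation}
\label{eq:garbled}
E[\beta]\succeq\sum_{k=1}^nE\,w_k[\gamma_k].
\end{equation}

Next we bound $d_k=\int_{I_k}|w_kg_{\gamma_k}-g_{\beta'}|$. Let $k\ge2$ and $s=s_{k-1}$. For $t\in I_k$ we have $g_{\gamma_k}(t)=E_{\Pi_k}\{g_\beta(t)/S_\beta(s)\mid\beta'\}$. By (\ref{eq:mart}),
$$
g_{\gamma_k}(t)-\frac{g_{\beta'}(t)}{w_k}
=E_{\Pi_k}\Big\{\frac{g_\beta(t)-g_\beta(s)}{S_\beta(s)}\,\Big|\,\beta'\Big\}-\frac{g_{\beta'}(t)-g_{\beta'}(s)}{w_k}.
$$
Taking absolute values and integrating with respect to $\Pi_k$ and $t$ gives $Ed_k\le\int_{I_k}\omega(t,\ell(t))dt$. This bound also holds for $k=1$, where $\ell(t)<0$ and the integrand is $Eg_\beta(t)+Eg_{\beta'}(t)$. By (\ref{eq:grid}), $E\sum_kd_k\le\epsilon$.

\emph{Step 4: joining the episodes.} Let $\Gamma_k=\gamma_k+\dots+\gamma_n$, $\Gamma_{n+1}=0$ and $w_{n+1}=S_{\beta'}(\tau)$. Put
$$
e_k=w_{k+1}-w_kS_{\gamma_k}(s_k)=\int_{I_k}(w_kg_{\gamma_k}-g_{\beta'}),
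$$
so that $|e_k|\le d_k$. Applying (\ref{eq:split}) to $(\Gamma_k,s_k,w_k)$ gives
$$
E\,w_k[\gamma_k]\sim E\,w_k[\Gamma_k]-E\,w_kS_{\gamma_k}(s_k)[\Gamma_{k+1}].
$$
Sum over $k$, and use $w_1=1$ and (\ref{eq:garbled}). The result is
$$
E[\beta]\succeq E[\Gamma_1]+\sum_{k=1}^nE\,e_k[\Gamma_{k+1}] .
$$
Splitting each $e_k$ into positive and negative parts writes the last sum as $\kappa'-\kappa$, where $\kappa,\kappa'\in\cC$ have mass at most $\epsilon$. Thus $E\ind{\beta}+\kappa\succeq E\ind{\Gamma_1}+\kappa'$.

The densities satisfy $g_{\gamma_k}=g_{\Gamma_k}-S_{\gamma_k}(s_k)g_{\Gamma_{k+1}}$, so the same summation gives
$$
\sum_kw_kg_{\gamma_k}=g_{\Gamma_1}+\sum_ke_kg_{\Gamma_{k+1}}.
$$
Hence $\int_0^\tau|g_{\Gamma_1}-g_{\beta'}|\le2\sum_kd_k$ and $E\|R_{\Gamma_1}-R_{\beta'}\|\le4\epsilon$. For any $\rho\in\cC$,
$$
\Psi(E\ind{\beta}+\kappa+\rho)\ \ge\ \Psi(E\ind{\Gamma_1}+\kappa'+\rho)\ \ge\ \Psi(E\,\delta_{\beta'}\otimes R_{\Gamma_1}+\kappa'+\rho).
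$$
The first inequality is Lemma \ref{lem:cancel}. The second is (P), for the model that predicts $\beta'$ when the true hazard rate is $\Gamma_1$. As $\epsilon\to0$, the two outer arguments converge in total variation to $E\ind{\beta}+\rho$ and $E\ind{\beta'}+\rho$. This proves (\ref{eq:goal}).
\end{proof}

\section{Discrete Event Time}
\label{sec:disc}

The same comparison holds when times are integers. Let $U\in\{1,\dots,\tau\}$ and $\alpha(t|Z)=P(X=t\mid X\ge t,Z)$. Take $\cH=[0,1)^\tau$, $S_a(s)=\prod_{t\le s}(1-a(t))$ and $g_a(t)=a(t)S_a(t-1)$. All other definitions, including (\ref{eq:roc}), are unchanged. In particular, individuals with tied times count as comparable in $\pi_{k,m,I}$, following \citet{Gandy2022}.

\begin{theorem}
\label{thm:disc}
In discrete time, let $0<\eta\le1$ and let $Q$ and $Q'$ be correct laws with the same outcome law. Then (a), (b) and (c) of Theorem \ref{thm:main} are equivalent, where (c) is required at every $t\in\{1,\dots,\tau\}$ with $f(t)>0$.
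\end{theorem}

The proof, given in the Appendix, is shorter because each episode is a single time point.

\section{Demonstration that standard measures cannot be repaired}
\label{sec:demo}

Theorem \ref{thm:main} turns the search for a proper censoring correction into a calculation with complete data. Let $\tau=2$ and $U=\tau$, and let $P(Z=1)=2/3$ and $P(Z=0)=1/3$. Populations $A$ and $B$ have hazard rates
\begin{align*}
\alpha_A(t|1)&=\log2, & \alpha_A(t|0)&=0,\\
\alpha_B(t|1)&=\I(t\le1)\log2, & \alpha_B(t|0)&=\I(t>1)\log2 .
\end{align*}
In $A$ the covariate is strongly prognostic for an event by time 2, as the risks are $3/4$ and $0$. In $B$ the hazard rates cross, and this risk is $1/2$ for everybody.

Nevertheless, in both populations the risk set at time $t$ consists of a mass $x(t)=\frac23\,2^{-t}$ with hazard rate $\log2$ and a mass $1/3$ with hazard rate $0$. The outcome laws and all the ROC curves coincide. By Theorem \ref{thm:main}, every $\eta$-proper index gives the two true models the same score.

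\begin{table}[ht]
\centering
\caption{Population values for the true models of $A$ and $B$, and for the model that predicts the marginal survival curve for everyone. Smaller Brier scores are better.}
\label{tab:demo}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $A$ & $B$ & Marginal\\
\hline
$C_\alpha$ & $39/54$ & $39/54$ & $1/2$\\
Antolini's index & $39/54$ & $31/54$ & $1/2$\\
C-index of the restricted mean & $39/54$ & $31/54$ & $1/2$\\
Cumulative/dynamic AUC at time 2 & $5/6$ & $1/2$ & $1/2$\\
Brier score at time 2 & $1/8$ & $1/4$ & $1/4$\\
Brier score integrated over $[0,2]$ & $\frac{3}{16\log2}$ & $\frac16+\frac{1}{8\log2}$ & $\frac49-\frac{1}{24\log2}$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:demo} lists the usual measures. A pair is comparable with probability $\int_{1/6}^{2/3}(x+\frac13)dx=54/144$. Pairs within a group are tied and contribute $15/144$ to the numerator of a concordance index. Pairs between groups, if ranked correctly, contribute $16/144$ on $[0,1]$ and $8/144$ on $(1,2]$. In $B$ the last contribution is lost when individuals are ranked by survival probability or by restricted mean. The Brier score of each model at time $t$ is the mean of $S(t)(1-S(t))$ over its predicted curves $S$. For the AUC in $A$, all cases and one third of the controls have $Z=1$.

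\begin{corollary}
\label{cor:repair}
For no $\eta>0$ is there an $\eta$-proper index that reduces, when $U=\tau$, to a strictly monotone function of one of the last five measures in Table \ref{tab:demo}.
\end{corollary}

Earlier counterexamples show that a given correction fails. Corollary \ref{cor:repair} excludes all corrections that are indices in our sense. The example also shows that $\eta>0$ is needed in Theorem \ref{thm:main}, because the negative Brier score is proper for complete data and separates $A$ from $B$.

\section{Comparison with the Kaplan--Meier Estimate}
\label{sec:km}

To evaluate $C_\alpha$ for estimated survival curves, \citet{Gandy2022} first smooth and differentiate them. It would be more convenient to have a proper index that works with the curves directly, or with a few numbers derived from each curve. We show that in continuous time such an index cannot tell the true model from one that ignores the covariates.

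Every outcome law with an event density $f$ and with $y(\tau)>0$ is produced by a \emph{pooled population} without covariates \citep{Tsiatis1975}. Its hazard rate is $\bar\alpha=f/y$, and its censoring law is $P(T\in du,D=0)/S_{\bar\alpha}(u)$. Indeed, the latter measure equals $-d(y/S_{\bar\alpha})$, so it gives mass $y(t)/S_{\bar\alpha}(t)$ to $[t,\tau]$. The curve $S_{\bar\alpha}$ is the limit of the Kaplan--Meier estimate.

If $Q$ has such an outcome law $R$, then $\bar Q=\delta_{\bar\alpha}\otimes R$ is the law of the model that predicts this curve for everyone. We say that $Q$ \emph{can be pooled} if $y(\tau)>0$ and the pooled population lies in $\cM_\eta$. For a correct law the second condition is automatic if $\eta=1$, or if $U$ is independent of $(X,Z)$.

Call $\Psi$ \emph{stable} at $Q_0$ if $\Psi(Q_n)\to\Psi(Q_0)$ whenever the following holds for some $\epsilon_n\to0$. The laws $Q_n$ and $Q_0$ can be coupled so that, with probability at least $1-\epsilon_n$, the outcomes agree and the predicted survival curves differ by at most $\epsilon_n$ at all times. The expected value of a bounded statistic that is continuous in the predicted curves, in the supremum norm, is stable everywhere. This covers smooth ranking losses built from predicted survival probabilities. Antolini's index is stable wherever it is defined and comparable pairs are almost surely untied.

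\begin{theorem}
\label{thm:stable}
Let $\Psi$ be $\eta$-proper and let $Q$ be a correct law. If $\Psi$ is stable at a correct law $Q_0$ with the same outcome law as $Q$, then $\Psi(Q_0)\ge\Psi(Q)$. In particular, if $Q$ can be pooled and $\Psi$ is stable at $\bar Q$, then
$$
\Psi(Q)=\Psi(\bar Q).
$$
\end{theorem}

So a proper index can be stable at a correct model only if no further covariate, however informative, would raise the score.

The next result concerns time-constant risk scores. There are many ways of reducing a predicted distribution to such a score, and they can lead to different conclusions \citep{Sonabend2022}. Examples are $t$-year risks, restricted means and the survival probabilities on a fixed grid. None of them supports a proper index that rewards discrimination, whatever is done with the scores afterwards. The question is analogous to that of elicitation complexity \citep{Frongillo2021}, except that the index here need not be an expected loss.

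\begin{theorem}
\label{thm:finite}
Let $q:\cH\to\mathbb{R}^d$ be continuous for the $L^1$ norm. Let $\Psi$ be an $\eta$-proper index that depends on the law of $(a,T,D)$ only through the law of $(q(a),T,D)$. Then $\Psi(Q)=\Psi(\bar Q)$ for every correct law $Q$ that can be pooled.
\end{theorem}

Both theorems use populations in which, at any one time, few individuals have a positive hazard rate. The following consequence of Theorem \ref{thm:main}, proved in the Appendix, shows that such populations score highly.

\begin{lemma}
\label{lem:sparse}
Let $\Psi$ be $\eta$-proper and let $Q$ be a correct law. For $M$ in an infinite set of positive integers, let $Q_M$ be a correct law with the same outcome law as $Q$. Suppose that $Q_M\{a(t)>0\}\le1/M$ for almost every $t$. Then there are positive numbers $\lambda_M\to0$ such that
$$
\liminf_{M\to\infty}\Psi(Q_M+\lambda_M\ind{0})\ge\Psi(Q).
$$
\end{lemma}

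\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $(X,U,Z)\in\cM_\eta$ give rise to $Q_0$, and write $G(t)=P(X\le t\mid Z)$. We add a covariate $J\in\{0,\dots,M-1\}$ that reveals only fine detail of the lifetime, much like the hour of the day at which the event would occur. If $X\le\tau$, let $J=j(X,Z)$, where
$$
j(t,Z)=\lfloor M^2G(t)/G(\tau)\rfloor\bmod M .
$$
If $X>\tau$, draw $J$ uniformly and independently. Given $Z$, the censoring time is independent of $(X,J)$.

Given $Z$ and $X\le\tau$, the ratio $G(X)/G(\tau)$ is uniform on $(0,1)$. So $J$ is uniform given $Z$, and
$$
P(X\le t\mid Z,J)=G(\tau)\,H_J\big(G(t)/G(\tau)\big),
$$
read as $0$ if $G(\tau)=0$. Here $H_j(v)$ is $M$ times the length of $\{u\in[0,v]:\lfloor M^2u\rfloor\equiv j \pmod M\}$. The function $H_j$ is non-decreasing and fixes the multiples of $1/M$. Hence $J$ changes no survival probability by more than $1/M$, and does not change the one at $\tau$.

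Given $(Z,J)$, the density of $X$ on $[0,\tau]$ is $Mg_{\alpha(\cdot|Z)}(t)\,\I\{J=j(t,Z)\}$. The enlarged population thus lies in $\cM_\eta$, and at almost every time its hazard rate is positive with probability at most $1/M$. Lemma \ref{lem:sparse} applies to the law $Q_M$ of its true model. By stability, $\Psi(Q_M+\lambda_M\ind{0})\to\Psi(Q_0)$, and so $\Psi(Q_0)\ge\Psi(Q)$.

For the last statement take $Q_0=\bar Q$, and note that $\Psi(Q)\ge\Psi(\bar Q)$ by properness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We divide the time axis among $p$ groups so that all groups get the same risk score. The method is that of necklace splitting \citep{Alon1987}.

Let $p$ be prime and $N=(d+1)(p-1)$. Let $\Sigma$ be the $(N+1)$-fold join of $\mathbb{Z}_p$. Its points consist of weights $x_0,\dots,x_N\ge0$ summing to one, with a label in $\mathbb{Z}_p$ for each positive weight. The group $\mathbb{Z}_p$ acts by shifting the labels. We use the Borsuk--Ulam theorem for $\mathbb{Z}_p$: every continuous map $\Sigma\to\mathbb{R}^{d+1}$ is constant on some orbit (\citealp{Barany1981,Dold1983}; see \citealp[Chapter 6]{Matousek2003}).

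A point $x\in\Sigma$ cuts $[0,\tau]$ into consecutive labelled intervals of lengths $\tau x_i$. Let $B_j(x)$ be the union of those with label $j$. For a Borel set $B\subset[0,\tau]$ define
$$
m_B=\frac{S_{\bar\alpha}(\tau)}{p}+\int_Bg_{\bar\alpha},\qquad
a_B(t)=\frac{g_{\bar\alpha}(t)\I_B(t)}{S_{\bar\alpha}(\tau)/p+\int_t^\tau g_{\bar\alpha}\I_B}.
$$
The map $x\mapsto g_{\bar\alpha}\I_{B_0(x)}$ is continuous into $L^1$, and the denominator is at least $S_{\bar\alpha}(\tau)/p>0$. Therefore $x\mapsto(m_{B_0(x)},q(a_{B_0(x)}))$ is continuous. An orbit on which this map is constant gives a partition $B_0,\dots,B_{p-1}$ for which neither $m_{B_j}$ nor $q(a_{B_j})$ depends on $j$.

In the pooled population let $J=j$ if $X\in B_j$, and draw $J$ uniformly and independently if $X>\tau$. With $J$ as covariate, this population lies in $\cM_\eta$. Group $j$ has probability $m_{B_j}=1/p$ and hazard rate $a_{B_j}$. At almost every time, at most one group has a positive hazard rate. So Lemma \ref{lem:sparse} applies to the laws $Q_p$ of the true models, as $p$ runs through the primes.

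Let $R$ be the outcome law. All groups have the same value of $q$, and so
$$
\Psi(Q_p+\lambda_p\ind{0})=\Psi(\delta_{a_{B_0}}\otimes R+\lambda_p\ind{0})\le\Psi(\bar Q+\lambda_p\ind{0}),
$$
where the inequality is (P) for the pooled population. Letting $p\to\infty$ gives $\Psi(Q)\le\Psi(\bar Q)$. Properness gives the reverse inequality.
\end{proof}

\section{Discussion}

\citet{Gandy2022} showed that a concordance index must rank by the hazard rate in order to be proper. We have shown that the restriction to concordance can be dropped. For a given outcome law, the score that any proper index gives a correct model is determined by how well its hazard rate ranks each risk set. The index $C_\alpha$ is a weighted average of the areas under the curves $\ROC_t$. Reporting the curves themselves loses nothing that another proper index could say about discrimination.

This leaves a definite choice in practice. One option is to assess hazard rates, accepting that the index will be unstable as a function of the survival curves. The other is to assess $t$-year risks or survival curves with the help of information that an index does not have. Examples are an assumption that censoring is unrelated to the covariates, or a censoring model given the covariates as in \citet{Gerds2006} and \citet{Jonkers2026}. Sections \ref{sec:demo} and \ref{sec:km} show that some such input is necessary.

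The results have limits. They do not say how a proper index orders two wrong models. Continuity in total variation cannot simply be dropped: the functional equal to the negative Brier score when nobody is censored before $\tau$, and to zero otherwise, is proper and separates $A$ from $B$. The log-likelihood is unbounded and is not an index in our sense. However, its value at the true model is $\int E[Y(\alpha\log\alpha-\alpha)]dt$, which when finite respects the order (\ref{eq:stoploss}) by convexity. Finally, our proofs use censoring laws with atoms, and Section \ref{sec:km} uses hazard rates that vary rapidly. How nearly proper a stable index can be over a class of smooth hazard rates remains open.

\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Clearly $0\in K$, and $K$ is closed under positive multiples because $\Psi$ is scale invariant. If $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ are pairs as in the definition of $K$, then for all $\rho\in\cC$,
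$$
\Psi(\mu_1+\mu_2+\rho)\ge\Psi(\nu_1+\mu_2+\rho)\ge\Psi(\nu_1+\nu_2+\rho).
$$
So $K$ is closed under sums.

For the second claim we may absorb $\rho$ into $\mu$ and $\nu$. Write $\mu-\nu=\mu_1-\nu_1$ with $(\mu_1,\nu_1)$ as in the definition of $K$. Fix $N\ge1$, and for $0\le k<N$ let $\rho_k=(N-k-1)\mu+(k+1)\nu\in\cC$. Since $\mu+\nu_1=\nu+\mu_1$,
$$
\Psi\big((N-k)\mu+k\nu+\nu_1\big)=\Psi(\rho_k+\mu_1)\ge\Psi(\rho_k+\nu_1).
$$
Chaining these $N$ inequalities and rescaling gives $\Psi(\mu+\nu_1/N)\ge\Psi(\nu+\nu_1/N)$. Now let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We may assume $Ew>0$. We first prove an exchange relation. Suppose that hazard rates $a_\theta\in\cH$ and numbers $m_\theta\in(0,1]$, for $0\le\theta\le1$, and a signed measure $\Delta$ on outcomes with $\|\Delta\|\le2$, are measurable functions of $(a,s)$ such that
\begin{enumerate}[(i)]
\item $V_\theta=m_\theta R_{a_\theta}$ is affine in $\theta$;
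\item $V_\theta+\Delta$ is a positive multiple of $(1-e)R_{a_\theta}+eR_{a_\theta,s}$, for a constant $e\in[0,\eta]$.
\end{enumerate}
We claim that
\begin{equation}
\label{eq:exchange}
E\,w\,\delta_{a_0}\otimes\Delta\ \sim\ E\,w\,\delta_{a_1}\otimes\Delta .
\end{equation}

Let $\mu_\theta=E\,w\,\delta_{a_\theta}\otimes V_\theta$ and $\mu'_\theta=E\,w\,\delta_{a_\theta}\otimes(V_\theta+\Delta)$. Both lie in $\cC$. The first describes individuals followed to $\tau$, and the second individuals whose censoring time is $s$ with probability $e$ and $\tau$ otherwise.

Let $N\ge2$, $h=1/N$ and $\theta\in\{h,2h,\dots,1-h\}$. Up to scale, $\mu_{\theta+h}+\mu'_{\theta-h}$ is the law of the true model in a population of $\cM_\eta$ whose covariate consists of $(a,s)$ and a label for the two summands. On the same scale, the model that predicts $a_\theta$ for both labels has law
$$
E\,w\,\delta_{a_\theta}\otimes(V_{\theta+h}+V_{\theta-h}+\Delta)=\mu_\theta+\mu'_\theta ,
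$$
by (i). So (P) gives $\mu_{\theta+h}+\mu'_{\theta-h}\succeq\mu_\theta+\mu'_\theta$. Summing over $\theta$ and cancelling common terms leaves
$$
\mu_1+\mu'_0\succeq\mu_h+\mu'_{1-h}.
$$
Let $\rho\in\cC$. Apply Lemma \ref{lem:cancel}, and then (P) for the model that predicts $a_0$ and $a_1$ in place of $a_h$ and $a_{1-h}$:
\begin{align*}
\Psi(\mu_1+\mu'_0+\rho)&\ge\Psi(\mu_h+\mu'_{1-h}+\rho)\\
&\ge\Psi\big(E\,w\,\delta_{a_0}\otimes V_h+E\,w\,\delta_{a_1}\otimes(V_{1-h}+\Delta)+\rho\big).
\end{align*}
As $h\to0$, the last argument tends to $\mu_0+\mu'_1+\rho$ in total variation. Hence $\mu_1+\mu'_0\succeq\mu_0+\mu'_1$. Replacing $\theta$ by $1-\theta$ gives the opposite relation. Thus $\mu'_0-\mu_0\sim\mu'_1-\mu_1$, which is (\ref{eq:exchange}).

We apply (\ref{eq:exchange}) twice. The relations below hold after multiplying by any integrable weight $w\ge0$ and taking expectations, and we leave $E\,w$ out of the notation.

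First take
$$
V_\theta=(1-\theta)R_{a^{\le s}}+\theta R_a,\qquad\Delta=\eta R_{a,s}.
$$
This defines $a_\theta$, with $m_\theta=1$, $a_0=a^{\le s}$ and $a_1=a$. The event density of $V_\theta$ on $[0,s]$ does not depend on $\theta$, so $R_{a_\theta,s}=R_{a,s}$. Thus (ii) holds with $e=\eta/(1+\eta)$. Dividing (\ref{eq:exchange}) by $\eta$ gives
\begin{equation}
\label{eq:future}
\ind{a,s}\sim\ind{a^{\le s},s}.
\end{equation}

Secondly take
$$
V_\theta=(1-\theta)S_a(s)R_{a^{>s}}+\theta R_a,\qquad
\Delta=\eta(R_{a,s}-R_a)=\eta S_a(s)(R_{0,s}-R_{a^{>s}}),
$$
where the last equality is (\ref{eq:markov}). Now $m_\theta=(1-\theta)S_a(s)+\theta$, $a_0=a^{>s}$ and $a_1=a$. The part of $V_\theta$ that has no event by time $s$ is $S_a(s)R_{a^{>s}}$ for every $\theta$. Censoring at $s$ replaces this part by $S_a(s)R_{0,s}$. Hence $\Delta=\eta m_\theta(R_{a_\theta,s}-R_{a_\theta})$, and (ii) holds with $e=\eta$. Since $R_{0,s}=R_{a^{>s},s}$, we obtain
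\begin{equation}
\label{eq:past}
\ind{a}-\ind{a,s}\ \sim\ S_a(s)\big(\ind{a^{>s}}-\ind{a^{>s},s}\big)\ \sim\ S_a(s)\big(\ind{a^{>s}}-\ind{0,s}\big).
\end{equation}
The first relation is (\ref{eq:exchange}). The second is (\ref{eq:future}) for $a^{>s}$ with weight $wS_a(s)$.

Applying (\ref{eq:past}) to $a^{\le s}$ and using (\ref{eq:future}) gives
$$
\ind{a^{\le s}}-\ind{a,s}\sim S_a(s)\big(\ind{0}-\ind{0,s}\big),
$$
which is (\ref{eq:cure}). Subtracting this from (\ref{eq:past}) gives (\ref{eq:split}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Identity (\ref{eq:markov}) holds for $s\in\{1,\dots,\tau\}$, and mixtures of the laws $R_a$ are again of this form. The proofs of Lemmas \ref{lem:cancel} and \ref{lem:split} therefore apply unchanged, with integer $s$. So do the proofs that (a) implies (b) and that (b) implies (c), with sums over $t$ in place of integrals.

Assume (c), and reduce the claim to (\ref{eq:goal}) as in Step 1. Let $\nu_t=E[S_\beta(t-1)\delta_{\beta(t)}]$, and define $\nu'_t$ likewise. Using (\ref{eq:split}) at $s=1,\dots,\tau-1$ gives
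$$
E[\beta]\sim\sum_{t=1}^\tau\int[x\I_{\{t\}}]\,\nu_t(dx),\qquad
E[\beta']\sim\sum_{t=1}^\tau\int[x'\I_{\{t\}}]\,\nu'_t(dx').
$$
The measures $\nu_t$ and $\nu'_t$ have equal mass and equal first moment. By (\ref{eq:stoploss}) and Strassen's theorem they have a coupling with $E(x|x')=x'$. Apply (P) to the population with $U=\tau$, covariate $(x,x')$ and hazard rate $x\I_{\{t\}}$, and to the model $x'\I_{\{t\}}$. Since $R_{x\I_{\{t\}}}$ is affine in $x$, this gives
$$
\int\ind{x\I_{\{t\}}}\,\nu_t(dx)\succeq\int\ind{x'\I_{\{t\}}}\,\nu'_t(dx').
$$
Summing over $t$ proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Let $(X,U,Z)\in\cM_\eta$ give rise to $Q$. Write $R$ for its outcome law and $\alpha$ for $\alpha(\cdot|Z)$. We approximate $Q$ by an element of $\cC$ whose hazard rates are bounded by $Mf$ wherever $f>0$.

Let $b(t)=\min\{\alpha(t),Mf(t)\}$ where $f(t)>0$, and $b(t)=\alpha(t)$ elsewhere. Put
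$$
w=\exp\Big\{-\int_0^\tau(\alpha-b)\Big\},\qquad\epsilon_M=1-Ew,\qquad\lambda_M=\frac{\epsilon_M}{\eta}+\frac1M .
$$
By dominated convergence, $\epsilon_M\to0$. Since $b\le\alpha$ and $wS_b\le S_\alpha$, we have $wR_{b,U}\le R_{\alpha,U}$. Hence
$$
R^*=R-E\,wR_{b,U}+\lambda_MR_0
$$
is a positive measure. It has mass $\epsilon_M+\lambda_M$, an event density of at most $f$, and mass at least $\lambda_M$ at $(\tau,0)$.

Consider the pooled population of $R^*$, after normalisation. Its hazard rate $b^*$ is at most $f/\lambda_M\le Mf$. Its censoring time equals $\tau$ with probability at least $\lambda_M/(\epsilon_M+\lambda_M)\ge1/(1+\eta)\ge1-\eta$. Therefore
$$
\mu_M=E\,w\ind{b,U}+\delta_{b^*}\otimes R^*
$$
lies in $\cC$. It has the same outcome measure as $Q_M+\lambda_M\ind{0}$, namely $R+\lambda_MR_0$.

If $c\ge0$, $L>0$ and $0\le x\le L$, then $(x-c)_+\le x(1-c/L)_+$. Take $L=Mf(t)$. For almost every $t$ with $f(t)>0$, and all $c\ge0$, we get
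$$
\int\I(T\ge t)(a(t)-c)_+\,d\mu_M\ \le\ \Big(f(t)-\frac cM\Big)_+\ \le\ \int\I(T\ge t)(a(t)-c)_+\,dQ_M .
$$
The second inequality uses $(x-c)_+\ge x-c\,\I(x>0)$ and the hypothesis on $Q_M$. For almost every $t$ with $f(t)=0$, both integrals vanish. Thus (\ref{eq:stoploss}) holds for the normalised versions of $Q_M+\lambda_M\ind{0}$ and $\mu_M$. By Theorem \ref{thm:main}, and then (P) for the model that predicts $\alpha$ in place of $b$,
$$
\Psi(Q_M+\lambda_M\ind{0})\ \ge\ \Psi(\mu_M)\ \ge\ \Psi\big(E\,w\,\delta_\alpha\otimes R_{b,U}+\delta_{b^*}\otimes R^*\big).
$$
The last argument is within $2\epsilon_M+\lambda_M$ of $Q$ in total variation, which completes the proof.
\end{proof}

\end{document}
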